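# Parameter-Free Local Search for Online Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Benadè, Das and Lavastida showed that offline local search yields a stochastic bandit algorithm with poly-logarithmic $\gamma$-regret whenever every solution that is not $\gamma$-approximate has a neighbor that is cheaper by a factor $\beta$. Their algorithm must be told $\beta$, which is a property of the unknown costs. We determine the price of not knowing it.

In expectation, their guarantee survives. For neighborhoods of size $M$, one algorithm that knows neither $\beta$ nor $\gamma$ has $\gamma$-regret $O(M(1-\beta)^{-3}\log^2T)$ for all valid pairs $(\beta,\gamma)$ at once.

If the guarantee must hold with probability $1-\delta$, the price is $M^{\Theta(\min\{\delta^{-1/2},\,\log\log T\})}$, up to a factor $\log^2T$. For $\delta=1/T$, the best bound of the form $(1-\beta)^{-b}(\log T)^p$, with $b\ge3$, has $p$ within $2$ of $\log_bM$. So no parameter-free algorithm has high-probability regret polynomial in $M$, $(1-\beta)^{-1}$ and $\log T$. We also sharpen the bounds obtained by local search for scheduling, matroids and clustering.

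## 1 Introduction

In a stochastic combinatorial bandit problem, a learner picks one solution from a very large set in each of $T$ periods and sees only a noisy value of its cost. Exact optimization is often intractable, so performance is measured by *$\gamma$-regret*: the learner's total cost minus $\gamma$ times that of the best solution. Several frameworks bound this quantity by converting an offline approximation algorithm into an online one [14, 17, 18].

Benadè, Das and Lavastida [3] gave such a conversion for local search. A problem admits *$(\beta,\gamma)$-improving moves* if every solution of expected cost above $\gamma\,\mathrm{OPT}$ has a neighbor costing at most $\beta$ times as much. Write $\eta=1-\beta$ and scale costs to $[0,1]$. For $\beta\ge1/2$ and neighborhoods of size $M$, they obtain $\gamma$-regret $O(M\eta^{-4}\log^2T\log(MT))$. Their analysis gives this both in expectation and with high probability.

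Their algorithm uses $\beta$ to decide how long to sample and when to stop. However, an instance has a whole curve of valid pairs $(\beta,\gamma)$, since accepting smaller improvements leads to better local optima. The curve depends on the unknown distribution and can be far better than a worst-case analysis predicts. This leads to our question.

> *Can a single algorithm compete with every valid pair $(\beta,\gamma)$ at once? If so, what does it pay for not knowing $\beta$?*

### 1.1 Our Approach and Results

The answer depends on whether regret is measured in expectation or in probability.

**Theorem 1.1** (Informal version of Theorem 3.1(a))**.** *There is an algorithm, given neither $\beta$ nor $\gamma$, whose expected $\gamma$-regret is $O(M\eta^{-3}\log^2T)$ for every pair $(\beta,\gamma)$ for which the instance admits improving moves.*

For guarantees in probability, fix an exponent $b\ge3$. Let $R^*$ be the least $R$ such that an algorithm not given $\beta$ can guarantee $\gamma$-regret at most $R\eta^{-b}$ with probability $1-\delta$ (Definition 2.2).

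**Theorem 1.2.** *Let $b\ge3$ and $M\ge10$. Implied constants depend only on $b$.*

*(a) Let $\ell=\min\{\delta^{-1/2},\ln\ln T\}$. If $\delta\ge1/T$, $\ln M\le\sqrt{\ln T}$ and $\ell$ exceeds a suitable constant, then*
$$M^{\Omega(\ell)}\le R^*\le M^{O(\ell)}\log^2T .$$

*(b) If $M$ is fixed, $\delta=1/T$ and $T$ is large, then*
$$(\ln T)^{\log_bM-2}\le R^*\le O\big(M(\ln T)^{\log_bM+2}\big).$$

Thus high-probability regret remains poly-logarithmic for each fixed $M$, but the degree of the polynomial must grow like $\log M$.

The difficulty is the following. Without $\beta$, the learner must compare its current solution with its neighbors very precisely. A neighbor that exceeds the benchmark $\gamma\,\mathrm{OPT}$ by about $T^{-1/2}$ is then played often and never recognized, at a cost of about $\sqrt T$. We call such a solution a *decoy*.

Our starting observation is that the improving-moves property also applies to the decoy. It has a neighbor well *below* the benchmark, and finding that neighbor repays the exploration. The learner should therefore look ahead. This exposes it to decoys one step further out, and we give three ways to end the regress.

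- Look ahead along a short random walk. Losses from unnoticed decoys are offset, in expectation, by gains from visited ones.
- Look ahead through a ball, with precision that decays with distance. Radius $O(\log\log T)$ suffices.
- Choose both the radius and the outermost precision at random, from $d$ values each. At most two of the $d^2$ choices fail.

Our lower bound shows that the last two strategies are essentially optimal among all algorithms.

**Applications.** The algorithm takes large steps whenever they are available. For the scheduling, matroid and $k$-median problems of [3], a single run has regret of order $\epsilon^{-1}\log^2T$ against $1+\epsilon$ times the offline approximation factor, for all $\epsilon\in(0,1]$. The scheduling and matroid bounds in [3] are of order $\epsilon^{-4}\log^3T$, for one $\epsilon$ chosen in advance.

### 1.2 Additional Related Work

The model is from [3], as is the idea of sampling neighbors at geometrically increasing precision so that poor ones are discarded early. The latter builds on successive elimination [9]. Our tests use the stopping rule of Dagum, Karp, Luby and Ross [7]. To our knowledge, adaptation to $\beta$ has not been studied.

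**The price of adaptivity.** Not knowing the smoothness of a continuum-armed bandit [13, 15], or the number of optimal arms [20], costs a power of $T$. In [15, 20], knowing the optimal value removes this cost. Here it does not (Remark 4.4). Carmon and Hinder [4] found that adaptivity in stochastic convex optimization costs more in expectation than in probability, which is the reverse of our separation. A closer analogue is Audibert's result [2] that progressive mixture rules are optimal in expectation but not in deviation. There too, negative excess loss offsets positive excess loss.

**Local search with bandit feedback.** Hill climbing has been analyzed for unimodal bandits [6] and for noisy optimization on graphs [16]. Réveillard and Combes [19] show that flat neighborhoods make local exploration suboptimal in multimodal bandits, for asymptotic regret against the global optimum. Foster and Rakhlin [10] randomize around local optima in submodular contextual bandits.

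**Approximate regret.** Glasgow and Rakhlin [11] characterize $\gamma$-regret for a known model class, and note that negative regret complicates lower bounds. For rewards, Quinn and Aggarwal [18] obtain horizon-independent regret simultaneously at all factors strictly weaker than a given offline factor. Theorems 1.1 and 1.2 allow no such slack.

### 1.3 Roadmap

Section 2 defines the model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound and Theorem 1.2. Section 5 gives the applications, and Section 6 discusses limitations.

## 2 Preliminaries

Let $\mathcal X$ be a finite set of solutions. Each $x$ has a neighborhood $\mathcal N(x)\subseteq\mathcal X\setminus\{x\}$ of size at most $M$, where $M\ge2$. The *distance* from $x$ to $y$ is the least number of moves leading from $x$ to $y$.

In period $t$ the learner plays $x_t$ and observes only $\mathsf{Cost}(x_t,Z_t)\in[0,1]$. The $Z_t$ are independent samples from an unknown distribution. The learner knows $\mathcal X$, $\mathcal N$ and the horizon $T\ge3$, and it may randomize. For costs in $[0,C_{\max}]$, all regret bounds scale by $C_{\max}$.

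Write $c(x)=\mathbb E[\mathsf{Cost}(x,Z)]$, $\mathrm{OPT}=\min_xc(x)$ and
$$\mathsf{Reg}_\gamma=\sum_{t=1}^Tc(x_t)-\gamma T\,\mathrm{OPT}.$$
The expectation of this random variable is the $\gamma$-regret of [3].

**Definition 2.1** (Improving moves [3])**.** A pair $(\beta,\gamma)\in(0,1)\times[1,\infty)$ is *valid* for an instance if each $x$ with $c(x)>\gamma\,\mathrm{OPT}$ has a neighbor $y$ with $c(y)\le\beta c(x)$. We always write $\eta=1-\beta$.

**Definition 2.2** (Adaptivity)**.** An algorithm is *$(R,b,\delta)$-adaptive* on $(\mathcal X,\mathcal N)$ if
$$\Pr[\mathsf{Reg}_\gamma>R\eta^{-b}]\le\delta$$
for every cost function, every distribution and every valid pair. Let $R^*=R^*_b(M,T,\delta)$ be the infimum of those $R\ge1$ for which such an algorithm exists on every $(\mathcal X,\mathcal N)$ with neighborhoods of size at most $M$.

We use the following form of the Chernoff bound.

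**Lemma 2.3.** *If $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb E X$, then $\Pr[|\sqrt X-\sqrt\mu|>\sqrt L]\le2e^{-L}$ for all $L>0$.*

*Proof.* We may assume $\mu>0$. The Chernoff bound for either tail beyond a point $u$ has exponent $u\ln(u/\mu)-u+\mu$. Since $\ln(u/\mu)\ge2(1-\sqrt{\mu/u})$, this exponent is at least $(\sqrt u-\sqrt\mu)^2$. ∎

## 3 Parameter-Free Bandits from Local Search with Lookahead

Set $L=\ln(2T^4)$ and $\Lambda=64L$. To *test $y$ at level $k\ge1$*, play $y$ until the costs observed during the test sum to at least $\Lambda4^k$. If this takes $n$ periods, the estimate is $\hat c(y)=\Lambda4^k/n\le1$. Every procedure is interrupted when period $T$ ends.

A *race* compares an incumbent $x$ with a set $Y$ of candidates. Each candidate has an integer *cap*, the highest level at which it may be tested.

**Algorithm 1: Race$(x,Y,\mathrm{cap})$.** For $k=1,2,\dots$:

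1. Discard the candidates with cap below $k$. If none remain, return without a winner.
2. Test $x$ at level $k$.
3. Test each remaining candidate $y$ at level $k$, and let $\hat\Delta=\ln(\hat c(y)/\hat c(x))$.
   - If $\hat\Delta\le-2\cdot2^{-k}$, then $y$ *wins* and the race ends.
   - If $\hat\Delta\ge2\cdot2^{-k}$, then $y$ is *rejected* and discarded.
   - Otherwise $y$ *passes* level $k$.

The main algorithm uses a *lookahead rule* with a fixed size bound $S\ge M$. Given $x$ and a level $\kappa\ge1$, the rule returns at most $S$ candidates with caps in $\{1,\dots,\kappa\}$. Every neighbor of $x$ is a candidate with cap $\kappa$.

**Algorithm 2: Parameter-free local search.** Choose any $x$ and test it at level $1$. Then repeat the following *episode*.

1. Let $\tau$ be the number of remaining periods and $\hat c(x)$ the latest estimate for $x$. Let $\kappa$ be the largest positive integer with $2^{12}S\Lambda4^\kappa\le\tau\hat c(x)$. If there is none, set $\kappa=0$ and play $x$ until period $T$.
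2. Draw $Y$ and its caps from the lookahead rule, using fresh randomness, and run a race.
3. If there was a rejection but no winner, let $y$ be the last candidate rejected, say at level $k$. Run a second race between $x$ and $\mathcal N(y)$, with all caps equal to $k$.
4. If either race had a winner, it becomes the new incumbent $x$. Otherwise play $x$ until period $T$.

We use three rules. Solutions that would receive cap $0$ are omitted.

**Walk.** Let $J=\lceil\log_2T\rceil$ and $w_0=x$. From $w_j$ with $j<J$, move to each neighbor with probability $1/(2M)$, and otherwise stop. Take $Y=\bigcup_j\mathcal N(w_j)$, with all caps equal to $\kappa$. Here $S=M(J+1)$ and $\mathbb E|Y|\le2M$.

**Tapered ball, with parameter $b\ge3$.** Solutions at distance $j\ge1$ from $x$ get cap $\lfloor\kappa/b^{j-1}\rfloor$. Since $\kappa\le\ln T$, we may take $S=2M(\ln T)^{\log_bM}$.

**Random ball, with integer parameter $d\ge1$.** Draw $(J,\lambda)$ uniformly from $\{d+1,\dots,2d\}\times\{1,\dots,d\}$. Solutions at distance $j\in[1,J]$ get cap $\lfloor u_j\rfloor$, where $u_j=\kappa\,2^{-\min\{j-1,\lambda\}}$. Here $S=2M^{2d}$.

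**Theorem 3.1.** *For every instance and every valid pair $(\beta,\gamma)$, Algorithm 2 satisfies the following.*

*(a) With the walk, $\mathbb E[\mathsf{Reg}_\gamma]\le O(M\eta^{-3}\log^2T)$.*

*(b) With the tapered ball, $\mathsf{Reg}_\gamma\le O_b(M\eta^{-b}(\ln T)^{\log_bM+2})$ with probability at least $1-T^{-2}$.*

*(c) With the random ball, $\mathsf{Reg}_\gamma\le O(M^{2d}\eta^{-3}\log^2T)$ with probability at least $1-2/d^2-T^{-2}$.*

### 3.1 Analysis

The *charge* of a set of periods is the sum of $c(x_t)$ over them. Within an episode with incumbent $x$, their *excess* is the sum of $c(x_t)-c(x)$. We also write $\Delta(y)=\ln(c(y)/c(x))$.

#### 3.1.1 Handling Bad Events

**Lemma 3.2.** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which every level-$k$ test has charge at most $2\Lambda4^k$, and every completed level-$k$ test satisfies $|\ln(\hat c(y)/c(y))|\le2^{-k}/2$.*

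*Proof.* The solution $x_s$ is independent of $Z_s,Z_{s+1},\dots$. So Lemma 2.3 applies, conditionally on $x_s$, to $\sum_{u=s}^t\mathsf{Cost}(x_s,Z_u)$ for each $s\le t\le T$. Let $\mathcal E$ be the event that none of these sums deviates. It fails with probability at most $2T^2e^{-L}=T^{-2}$.

Consider a test of $y$ that has lasted $n$ periods, and put $A=\Lambda4^k$, so that $\sqrt L=2^{-k}\sqrt A/8$. The observed sum is below $A+1$. On $\mathcal E$, therefore,
$$nc(y)\le(\sqrt A+2\sqrt L)^2\le Ae^{2^{-k}/2}\le2A.$$
If the test is complete, then also $nc(y)\ge(\sqrt A-\sqrt L)^2\ge Ae^{-2^{-k}/2}$. ∎

Lemmas 3.3–3.6 are deterministic statements that hold on $\mathcal E$.

#### 3.1.2 Analysis of the Race Subroutine

**Lemma 3.3.** *Every race has the following properties.*

*(a) At level $k$, a winner has $\Delta\le-2^{-k}$, a rejected candidate has $\Delta\ge2^{-k}$, and a candidate that passes has $|\Delta|<3\cdot2^{-k}$.*

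*(b) If a candidate with cap at least $k$ has $\Delta\le-3\cdot2^{-k}$, then by level $k$ the race has a winner or is interrupted.*

*(c) The tests of any one solution at levels up to $k$ have total charge at most $3\Lambda4^k$ and total excess at most $24\Lambda2^k$.*

*Proof.* Lemma 3.2 gives $|\hat\Delta-\Delta|\le2^{-k}$, which proves (a). The candidate in (b) can neither be rejected nor pass level $k$.

For (c), sum the charge bounds of Lemma 3.2. For the excess, we may assume $\Delta(y)>0$, and then $c(y)-c(x)\le c(y)\min\{1,\Delta(y)\}$. A candidate tested at level $i\ge2$ has passed level $i-1$, so this minimum is at most $6\cdot2^{-i}$. The same bound is trivial for $i=1$. The level-$i$ test thus has excess at most $12\Lambda2^i$. Summing over $i\le k$ proves the claim. ∎

If $x$ is itself a candidate, we count its two roles separately in (c).

For an episode, let $H=\tau c(x)$, and let $W$ be the charge of all periods from the start of the episode through $T$. Since $\hat c(x)$ is within a factor $2$ of $c(x)$, the choice of $\kappa$ gives
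$$H<2^{15}S\Lambda4^\kappa,\qquad\text{and}\qquad S\Lambda4^\kappa\le2^{-11}H\ \text{ if }\kappa\ge1.\tag{1}$$

The next lemma shows that a single move pays for all later exploration.

**Lemma 3.4.** *Every episode satisfies $W\le H+48S\Lambda2^\kappa$. If one of its races is interrupted, then $W\le H/2$. If it has a winner at level $k$, then $W\le H-2^{-k}H/8$.*

*Proof.* We use backward induction on episodes. If $\kappa=0$, then $W=H$. Otherwise, by Lemma 3.3(c) and (1), the races of the episode have total charge $W_0\le12S\Lambda4^\kappa\le H/2$ and total excess at most $48S\Lambda2^\kappa$. This settles the cases without a winner.

Suppose there is a winner at level $k$, and put $\mu=e^{-2^{-k}}\le1-2^{-k}/2$. Use primes for the next episode. We have $\tau'\hat c(x')\le2H'\le2H\le4\tau\hat c(x)$, so $\kappa'\le\kappa+1$. If the current episode lasts $n$ periods, then
$$H'\le\mu\,(H-nc(x))\le\mu(H-W_0)+48S\Lambda2^\kappa .$$
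By induction,
$$W\le W_0+H'+96S\Lambda2^\kappa\le H-(1-\mu)(H-W_0)+144S\Lambda2^\kappa .$$
The subtracted term is at least $2^{-k}H/4$. By (1), the last term is at most $2^{-\kappa}H/8\le2^{-k}H/8$. ∎

#### 3.1.3 Bounding the Number of Episodes

Fix a valid pair and put $V=\gamma\,\mathrm{OPT}$. Let $K$ be the least integer with $9\cdot2^{-K}\le\eta$. Then $K\ge4$ and $2^K<18/\eta$. Since $\ln\beta\le-\eta$, validity gives
$$c(y)>V\ \text{ and }\ \Delta(y)\le6\cdot2^{-K}\quad\Longrightarrow\quad\Delta(y')\le-3\cdot2^{-K}\ \text{ for some }y'\in\mathcal N(y).\tag{2}$$

The *critical episode* is the first one, if any, with $c(x)\le V$ or $\kappa<K$. Let $R_{\rm end}=W-\tau V$ be the regret incurred from its start onward.

**Lemma 3.5.** *At most $1+2^K\ln T$ episodes begin before the critical episode or the end of the run. Each has charge at most $3(|Y|+1)\Lambda4^K$. If the critical episode has $\kappa<K$, then $R_{\rm end}\le O(S\Lambda4^K)$.*

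*Proof.* In an earlier episode, apply (2) to $y=x$. By Lemma 3.3, the first race has a winner or is interrupted by level $K$. This gives the charge bound, and each winner lowers $\ln c(x)$ by at least $2^{-K}$. Every incumbent has completed a test, so $1/T\le c(x)\le1$. This bounds the number of episodes. The last claim follows from Lemma 3.4 and (1). ∎

#### 3.1.4 The Critical Episode

Now suppose the critical episode has $\kappa\ge K$. Then $c(x)\le V$, so $R_{\rm end}\le W-H$. Call a solution $y$ a *decoy* if $c(y)>V$ and $\Delta(y)\le2^{-K}$.

**Lemma 3.6.**

*(a) If there is a decoy whose neighbors, apart from $x$, all lie in $Y$ with cap at least $K$, then $R_{\rm end}\le-2^{-K}H/8$.*

*(b) Either $R_{\rm end}\le0$, or every decoy $y\in Y$ has $\Delta(y)<3\cdot2^{-\mathrm{cap}(y)}$ and*
$$R_{\rm end}\le192S\Lambda2^K+\sum_{\text{decoys }y\in Y}3\Lambda4^{\mathrm{cap}(y)}\Delta(y).\tag{3}$$
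*In the latter case, the term for $y$ is at most $9\Lambda2^{\mathrm{cap}(y)}$.*

*Proof.* Part (a) follows from (2), Lemma 3.3(b) and Lemma 3.4.

For (b), Lemma 3.4 gives $R_{\rm end}\le0$ if a race has a winner or is interrupted. So assume that the races finish without a winner.

*Case 1: the first race rejects some candidate at a level at least $K$.* The last rejected candidate $y$ was then rejected at a level $k\ge K$, after passing level $k-1$. Hence $2^{-\kappa}\le\Delta(y)<6\cdot2^{-K}$. If $c(y)>V$, then (2) and Lemma 3.3(b) would give a winner in the second race. So $c(y)\le V$. By (1) and Lemma 3.4,
$$\tau V\ge(1+2^{-\kappa})H\ge H+48S\Lambda2^\kappa\ge W,$$
and so $R_{\rm end}\le0$.

*Case 2: there is no such rejection.* The second race, if it occurs, has caps below $K$. A decoy cannot be rejected below level $K$, so every decoy in $Y$ passes all levels up to its cap. This gives the bound on $\Delta(y)$.

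Playing $x$ incurs no positive regret. By Lemma 3.3(c), tests at levels up to $K+2$ contribute at most $2S\cdot24\Lambda2^{K+2}=192S\Lambda2^K$. A candidate tested at a higher level has $\Delta<3\cdot2^{-K-2}$, so it either costs at most $V$ or is a decoy. A decoy has total charge at most $3\Lambda4^{\mathrm{cap}(y)}$ and satisfies $c(y)-V\le c(y)\Delta(y)$. This proves (3). ∎

#### 3.1.5 Final Regret Analysis

By Lemma 3.5, the initial test, the episodes before the critical one, and a critical episode with $\kappa<K$ together contribute at most
$$O(S\Lambda4^K)+\sum_{e\le1+2^K\ln T}3(|Y_e|+1)\Lambda4^K\tag{4}$$
on $\mathcal E$. Here $Y_e$ is the set drawn in episode $e$, and is empty if none is drawn. This quantity is always $O(S\eta^{-3}\log^2T)$. For the walk, its expectation is $O(M\eta^{-3}\log^2T)$.

It remains to treat a critical episode with $\kappa\ge K$. We condition on the history at its start. This fixes $x$, $\kappa$, $H$ and the set of decoys, but not $Y$. We may assume that this history satisfies (1), since otherwise $\mathcal E$ has already failed.

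**The walk.** Let $F$ be the event that the walk visits a decoy, and let $D$ be the number of decoys in $Y$. Let $I_j$ indicate that $w_j$ exists and none of $w_0,\dots,w_j$ is a decoy. Let $D_j$ count the decoys in $\mathcal N(w_j)$. Splitting $F$ according to the first decoy visited gives
$$\Pr[F]=\frac1{2M}\sum_{j<J}\mathbb E[I_jD_j].$$
Therefore
$$\mathbb E[D\mathbf 1_{F^c}]\le\sum_{j\le J}\mathbb E[I_jD_j]\le2M\Pr[F]+M/T.$$
On $\mathcal E$, Lemma 3.6 shows that $R_{\rm end}$ is at most
$$G=192S\Lambda2^K+9\Lambda2^\kappa D\mathbf 1_{F^c}-\tfrac182^{-K}H\mathbf 1_F .$$
Taking expectations over the walk,
$$\mathbb E[G]\le192S\Lambda2^K+\frac{9M\Lambda2^\kappa}{T}+\Pr[F]\Big(18M\Lambda2^\kappa-\tfrac182^{-K}H\Big).$$
By (1), the middle term is at most $1$ and the bracket is negative. Off $\mathcal E$, the regret exceeds the sum of (4) and $G$ by at most $2T$, which adds at most $2/T$ in expectation. This proves (a).

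**The tapered ball.** Let $y\in Y$ be a decoy at distance $j$. If $\kappa/b^j\ge K$, then Lemma 3.6(a) applies. Otherwise $\mathrm{cap}(y)<bK$. So on $\mathcal E$, Lemma 3.6 gives $R_{\rm end}\le O(S\Lambda2^{bK})=O_b(S\eta^{-b}\log T)$. Together with (4), this proves (b).

**The random ball.** Let $j^*$ be the distance from $x$ to the nearest decoy, with $j^*=\infty$ if there is none. We show that $R_{\rm end}\le O(S\Lambda4^K)$ on $\mathcal E$ for all but two choices of $(J,\lambda)$.

- If $J<j^*$, then $Y$ contains no decoy and the sum in (3) is empty.
- If $J>j^*$ and $u_{j^*+1}\ge K$, then Lemma 3.6(a) applies.
- If $J>j^*$ and $u_{j^*+1}<K$, then every decoy in $Y$ has cap at most $u_{j^*}\le2u_{j^*+1}<2K$. Each term of the sum in (3) is at most $9\Lambda4^K$.

Finally let $J=j^*$. Write $2^{-s}$ for the largest value of $\Delta$ among the decoys at distance $j^*$, so that $s\ge K\ge4$. Here $u_J=\kappa2^{-\lambda}$.

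If $u_J\le s/2$, each term of the sum in (3) is at most $3\Lambda$. If $u_J\ge s+3$, some decoy in $Y$ violates $\Delta(y)<3\cdot2^{-\mathrm{cap}(y)}$, so $R_{\rm end}\le0$. The endpoints of the remaining interval $(s/2,s+3)$ have ratio less than $4$. It therefore contains $\kappa2^{-\lambda}$ for at most two values of $\lambda$.

Since $j^*$, $s$ and $\kappa$ are fixed before the draw, the exceptional choices have probability at most $2/d^2$. This proves (c) and completes the proof of Theorem 3.1. ∎

## 4 The Price of Confidence

The following bound applies to all algorithms, whether or not they search locally.

**Theorem 4.1.** *For all $B>b\ge3$ there is a constant $C$ with the following property. Let $M\ge10$, $h=\lfloor M/2\rfloor-1$, $2\le\theta\le h/2$ and $\delta\le1/4$. For every $T$ there is a symmetric neighborhood map, with neighborhoods of size at most $M$, on which every $(R,b,\delta)$-adaptive algorithm with $R\ge1$ satisfies*
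$$\ln T\le CB^{\log_\theta Q}\ln Q\qquad\text{or}\qquad\frac1\delta\le C(1+\log_\theta Q)(1+\log_{h/\theta}Q),\tag{5}$$
*where $Q=\lceil CR\rceil$.*

We first run the algorithm on a flat instance, where it can afford to visit few solutions. Some set of heavily played solutions must then have many lightly played neighbors. We hide decoys in that set and their improving moves among those neighbors.

### 4.1 The Flat Instance

Choose an integer $w$ so large that $a=B^{1/w}$ satisfies
$$\sigma:=\frac1a-\frac12-\frac b{2B}>0.$$
Put $m_s=T^{a^{-s}}$ for $s\ge0$. Then $m_{s+1}=m_s^{1/a}$ and $m_{s+w}=m_s^{1/B}$. Let $D=\lfloor\log_\theta Q\rfloor$, and assume that the first inequality in (5) fails. Then
$$m_s>Q^C\qquad\text{for }0\le s\le wD.\tag{6}$$
Throughout, $C$ is sufficiently large in terms of $b$ and $B$. Note that $Q\ge C$.

Finite regular graphs of any degree at least $3$ and arbitrarily large girth exist [8]. Take an $(h+1)$-regular graph of girth greater than $2T$, with vertex set $\mathcal V$. Let $\Gamma(A)$ denote the set of vertices adjacent to $A$. Then
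$$|A\cup\Gamma(A)|\ge h|A|\qquad\text{whenever }|A|\le T.\tag{7}$$
Indeed, the edges meeting $A$ form a forest, because a cycle of such edges has length at most $2|A|$. At most $|A|$ of them lie inside $A$, so there are at least $h|A|$ of them. A forest has at least as many vertices as edges.

Let $\mathcal X=\mathcal V\times\{0,1\}$. Two solutions are neighbors if their vertices are adjacent, so neighborhoods have size $2(h+1)\le M$. All costs are Bernoulli.

Given hidden bits $\xi\in\{0,1\}^{\mathcal V}$, call $(v,\xi_v)$ *live* and $(v,1-\xi_v)$ a *trap*. In the *flat instance*, live solutions have mean $1/2$ and traps have mean $1$. The pair $(1/2,1)$ is valid.

A vertex is *touched* if either of its solutions is played. Let $n_v$ count the plays of the live solution at $v$.

**Lemma 4.2.** *On the flat instance with uniformly random $\xi$, with probability at least $1/2$, at most $Q$ vertices are touched and some vertex has $n_v>m_1$.*

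*Proof.* The regret is half the number of trap plays. With probability at least $3/4$, that number is at most $2^{b+1}R<Q/4$.

The first play at each vertex hits a trap with conditional probability $1/2$. By Hoeffding's inequality, the probability of touching more than $Q$ vertices with fewer than $Q/4$ trap plays is at most $e^{-Q/8}\le1/4$.

So with probability at least $1/2$, there are fewer than $Q/4$ trap plays and at most $Q$ touched vertices. Then some $n_v$ is at least $T/(2Q)$, which exceeds $m_1$ by (6). ∎

### 4.2 Hiding the Decoys

For $U\subseteq\mathcal V$, call the vertices of $U$ *lowered* and those of $\Gamma(U)\setminus U$ *raised*. Let $F_{s,U}$ be the event that all of the following hold:

1. At most $Q$ vertices are touched.
2. Every raised vertex has $n_v\le m_s$, and every lowered vertex has $n_v\le m_{s+w}$.
3. Some raised vertex has $n_v>m_{s+1}$.

Put $I=\lfloor\log_{h/\theta}Q\rfloor$ and $P=(wD+1)(I+1)$.

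**Lemma 4.3.** *There are $\xi$, $U$ and $s\le wD$ such that $F_{s,U}$ has probability at least $1/(20P)$ on the flat instance with bits $\xi$.*

*Proof.* For $0\le i\le I$, let $U_i$ contain each vertex independently with probability $q_i=(\theta/h)^i/(2h)$. Draw these sets independently of $\xi$ and of the run. Fix $\xi$ and a run for which the event in Lemma 4.2 holds.

The sets $A_j=\{v:n_v>m_{jw+1}\}$ are nonempty, increase with $j$, and have size at most $Q$. Let $j\ge0$ be the least index with $|A_{j+1}|\le\theta|A_j|$. Then $\theta^j\le|A_j|\le Q$, so $j\le D$. For $i=\lfloor\log_{h/\theta}|A_j|\rfloor\le I$, we have
$$q_i\theta|A_j|\le\tfrac12\le q_ih|A_j|.$$

Hence $U_i$ misses $A_{j+1}$ with probability at least $1/2$. By (7), the set $\Gamma(A_j)\setminus A_{j+1}$ has at least $h|A_j|/2$ vertices. Independently, $U_i$ meets it with probability at least $1-e^{-1/4}\ge1/5$.

Suppose both happen. Then some vertex of $A_j$ is raised, so the largest count at a raised vertex lies in $(m_{s+1},m_s]$ for some $s\le jw$. Every lowered vertex has $n_v\le m_{(j+1)w+1}\le m_{s+w}$. Thus $F_{s,U_i}$ holds.

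It follows that $\sum_{i\le I}\sum_{s\le wD}\Pr[F_{s,U_i}]\ge1/20$. Averaging over $(i,s)$, $\xi$ and $U_i$ proves the lemma. ∎

### 4.3 Proofs of Theorems 4.1 and 1.2

*Proof of Theorem 4.1.* Fix $\xi$, $U$ and $s$ from Lemma 4.3. The set $U$ is nonempty by condition 3. Put
$$m=m_s,\qquad\zeta=Q^{-3}m^{-1/2},\qquad\eta=Q^{-3}m^{-1/(2B)}.$$
Modify the flat instance as follows. Live solutions at raised vertices get mean $1/2+\zeta$, and live solutions at lowered vertices get mean $(1-\eta)/2$.

Let $\gamma=1/(1-\eta)$, so that $\gamma\,\mathrm{OPT}=1/2$. Every trap has a live neighbor of cost at most $1/2+\zeta\le1-\eta$. Every raised vertex is adjacent to a lowered one. So $(1-\eta,\gamma)$ is valid for the modified instance.

On $F_{s,U}$, the regret in the modified instance is at least
$$m^{1/a}\zeta-Qm^{1/B}\eta/2\ \ge\ (Q^{-3}m^\sigma-1)\,m^{b/(2B)}\ >\ Q^{3b+1}m^{b/(2B)}\ \ge\ R\eta^{-b}.$$
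The strict inequality uses (6) with $C\sigma\ge3b+5$. By adaptivity, $F_{s,U}$ has probability at most $\delta$ in this instance.

To compare the two instances, halt the algorithm just before any play that would violate condition 1 or 2. The halted run determines whether $F_{s,U}$ occurs. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+u)\,\|\,\mathrm{Ber}(\frac12))\le4u^2$. By the chain rule, the divergence between the two halted runs is at most
$$4Q\max\{m\zeta^2,\ m^{1/B}\eta^2\}=4Q^{-5}.$$
By Pinsker's inequality, the two probabilities of $F_{s,U}$ differ by at most $Q^{-2}$. Since $P\le w(1+\log_2Q)^2$ and $Q$ is large,
$$\delta\ge\frac1{20P}-\frac1{Q^2}\ge\frac1{40P}.$$
This gives the second inequality in (5). ∎

*Proof of Theorem 1.2.* The upper bounds follow from Theorem 3.1(b), and from Theorem 3.1(c) with $d=\lceil2\delta^{-1/2}\rceil$.

For the lower bound in (a), take $B=2b$ and $\theta=\sqrt h\ge M^{1/4}$, and put $u=\log_\theta Q$. Since $\ln\theta\le\sqrt{\ln T}$, (5) gives
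$$\sqrt{\ln T}\le CuB^u\qquad\text{or}\qquad\delta^{-1}\le C(1+u)^2.$$
In either case $u=\Omega(\ell)$, and so $R\ge M^{\Omega(\ell)}$.

For (b), take $\theta=h/2\ge M/6$. Since $\log_b6<2$, we can choose $B>b$ with $\log_B\theta>\log_bM-2$. We may assume $R\le(\ln T)^{\log_bM}$, so that $\ln Q=O(\ln\ln T)$. The second inequality in (5) then fails for large $T$. The first gives $Q\ge(\ln T)^{\log_B\theta-o(1)}$, as required. ∎

**Remark 4.4.** The lower bounds persist if the algorithm is told that $\gamma=2$ and $\mathrm{OPT}=1/4$. In each instance above, lower one uniformly random live solution to mean $1/4$. The benchmark remains $1/2$, and the same $\beta$ remains valid. The run changes with probability at most $T/|\mathcal V|$. This can be made arbitrarily small by taking many disjoint copies of the graph.

## 5 Applications

Offline analyses often show that the available improvement is proportional to the gap to the benchmark. Algorithm 2 benefits from this without being told.

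**Proposition 5.1.** *Let $V=\gamma\,\mathrm{OPT}$ and $\rho\in(0,1]$. Suppose every $x$ with $c(x)>V$ has a neighbor of cost at most $c(x)-\rho(c(x)-V)$. Then Algorithm 2 with the walk satisfies*
$$\mathbb E[\mathsf{Reg}_{(1+\epsilon)\gamma}]\le O\Big(\frac{M\log^2T}{\rho^3\epsilon}\Big)\qquad\text{for all }\epsilon\in(0,1].$$
*Consequently, $\mathbb E[\mathsf{Reg}_\gamma]\le O(\sqrt{MT/\rho^3}\,\log T)$.*

*Proof.* We work on $\mathcal E$, whose complement contributes at most $1/T$. For each episode put $g=1-V/c(x)$. If $g>\epsilon/4$, define its *class* $i\ge1$ by $2^{-i}<g\le2^{1-i}$, so that $2^i<8/\epsilon$. Let $K_i$ be the least integer with $3\cdot2^{-K_i}\le\rho2^{-i}$. Split the run at the first episode with $g\le\epsilon/4$ or $\kappa<K_i$.

*Before the split.* By Lemma 3.3, an episode of class $i$ ends by level $K_i$, and its winner lowers $\ln c(x)$ by $\Omega(\rho2^{-i})$. So there are $O(\rho^{-1}\log T)$ episodes of class $1$. There are $O(1/\rho)$ of each class $i\ge2$, because then $\ln(c(x)/V)\le2g$.

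The identity
$$c(y)-V=g\,c(y)+(1-g)(c(y)-c(x))$$
and Lemma 3.3(c) bound the regret of such an episode by $O((|Y|+1)\Lambda2^i/\rho^2)$. The class is determined before $Y$ is drawn. So the expected total is $O(M\Lambda\rho^{-3}(\log T+1/\epsilon))$.

*From the split onward.* If $g>\epsilon/4$, then $\kappa<K_i$. By (1) and Lemma 3.4,
$$W-\tau V\le gH+48S\Lambda2^\kappa=O\big(S\Lambda/(\rho^2\epsilon)\big).$$
If $g\le\epsilon/4$, then $(1+\epsilon/4)H\le(1+\epsilon)\tau V$. Moreover,
$$48S\Lambda2^\kappa\le\epsilon H/4+96S\Lambda/\epsilon.\tag{8}$$
This is immediate when $2^\kappa\le2/\epsilon$, and follows from (1) otherwise. Hence $W\le(1+\epsilon)\tau V+O(S\Lambda/\epsilon)$.

Since $S\Lambda=O(M\log^2T)$, the first claim follows. For the second, we may assume $V\le1$ and optimize $\epsilon$ in $\mathsf{Reg}_\gamma\le\min\{T,\ \mathsf{Reg}_{(1+\epsilon)\gamma}+\epsilon T\}$. ∎

Each bound below is in expectation and holds for all $\epsilon\in(0,1]$ in the same run.

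### 5.1 Completion Time Scheduling

A solution orders $n$ jobs with random sizes in $[0,1]$, and its cost is the total completion time. Some swap of two jobs lowers the expected cost by at least $(c(x)-\mathrm{OPT})/\binom n2$ [3, §4.1]. We take $\rho=n^{-2}$ and $M,C_{\max}\le n^2$.

The $(1+\epsilon)$-regret is $O(n^{10}\epsilon^{-1}\log^2T)$, compared with $O(n^{12}\epsilon^{-4}\log^3T)$ in [3].

### 5.2 Minimum Cost Bases

A solution is a base of a rank-$r$ matroid on $n$ elements, whose costs are random and lie in $[0,1]$. Some exchange lowers the expected cost by at least $(c(x)-\mathrm{OPT})/r$ [3, §4.2]. We take $\rho=1/r$, $M\le nr$ and $C_{\max}\le r$.

The $(1+\epsilon)$-regret is $O(nr^5\epsilon^{-1}\log^2T)$, compared with $O(nr^6\epsilon^{-4}\log^3T)$ in [3].

### 5.3 Uncertain $k$-Median

A solution opens $k$ of $m$ centers to serve $n$ random points in a metric of diameter $1$. For any solutions $x$ and $o$, there are $k$ single swaps from $x$ whose cost changes sum to at most $5c(o)-c(x)$ [1, 12]. In the proof of [12], the swaps depend only on the centers and the inequality holds point by point. It therefore holds for expected costs.

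We take $\gamma=5$, $\rho=1/k$, $M\le mk$ and $C_{\max}\le n$. The $5(1+\epsilon)$-regret is $O(nmk^4\epsilon^{-1}\log^2T)$. The bound in [3], for $\epsilon=1/(n-1)$, is $O(n^9m^2\log^3T)$.

## 6 Discussion

The lower bound concerns the exact benchmark $\gamma\,\mathrm{OPT}$ on worst-case neighborhood maps. We do not claim it for the problems of Section 5, whose linear structure other algorithms can also exploit.

Relaxing the benchmark removes the difficulty. With $Y=\mathcal N(x)$ and $S=M$, Lemmas 3.4 and 3.5 and inequality (8) give $(1+\epsilon)\gamma$-regret $O(M\eta^{-3}\log^2T+M\epsilon^{-1}\log T)$ with high probability. Theorem 1.2 therefore measures the cost of keeping the offline approximation factor intact.

Three questions remain open. We have not optimized the logarithmic factor in Theorem 3.1(a). We have not determined the constant in the exponent of Theorem 1.2(a). Finally, Algorithm 2 uses the horizon to ensure that a discovery has time to repay its cost, so the trade-off for algorithms that know neither $\beta$ nor $T$ may be different.
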